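# A SHARP SAMPLE SIZE THRESHOLD FOR INTERACTION PARTITION ESTIMATION IN MARKOV CHAINS WITH SMALL BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t$ be a Markov chain with $k$ coordinates in a fixed finite alphabet, whose transition law is constant on each of $h$ known cells of the state space. In each cell the coordinates split into independent blocks, which form the *structure of interaction*. The Bayesian Information Criterion (BIC) is known to recover this structure when the model is fixed. We determine, with the exact constant, how many visits per cell are needed as $kh\to\infty$. For blocks of bounded size, an explicit estimator finds all blocks with law $Q$ after $(1+o(1))\ln(kh)/\Gamma(Q)$ visits, provided $\ln\ln(e+1/\Gamma(Q))=o(\ln(kh))$. Here $\Gamma$ is an information functional, and the estimator does not know $Q$. For every block law $Q$ on $s\geq 2$ coordinates and $k\ge 2s+1$, we construct chains on which no estimator can lower this constant. For fixed models the estimator is strongly consistent on all cells visited infinitely often. With a single cell it allows exponentially many coordinates, whereas BIC can fail with polynomially many.

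*2020 Mathematics Subject Classification.* 62M05; 62B10; 62C20.
*Key words and phrases.* Partition Markov models; Mutual independence; Exact recovery; Bayesian Information Criterion.

## 1. Introduction

When many sources are observed together, one would like to know which groups of them evolve independently, and after which histories. Fernández, García, González-López and Viola [8] study this question within the partition Markov models of [9]. Their Theorems 3.4 and 3.6 state that BIC recovers the structure of interaction eventually almost surely, with the partition of the state space known or estimated. In these results the model is fixed and no sample size is given.

In this paper we replace this qualitative statement by a threshold. The number $k$ of coordinates and the number $h$ of cells may both grow. For a fixed alphabet, and blocks of bounded size whose strength $\Gamma$ is at least $\gamma$, the critical number of visits per cell is
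$$\ln(kh)/\gamma .$$
Suppose instead that the blocks have at most $s$ coordinates, probabilities bounded below, and mutual information at least $\iota\to0$ across every cut. Then the critical number is
$$\Big(\sqrt{\ln(kh)}+\sqrt{\ln(k^sh)}\Big)^2\Big/\iota .$$
Both are worst-case statements, and both exclude extremely small signals; Theorem 3.10 gives the conditions. The upper bounds come from a finite sample inequality that needs neither stationarity nor mixing. They also require a new estimator: we give an example where it succeeds and every likelihood penalty depending only on block sizes fails.

Several lines of work are related. Penalties for the order of a chain are studied in [5] and [16], and the estimation of the partition of the state space in [9] and [11]. The finest independent partition of a fixed collection of variables is the subject of [13] and [15]. The quantities $I_\pi$ used below underlie the clustering methods of [3] and [14], and [14] obtains the optimal order of the sample size for a model with a growing number of images.

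The closest results with exact constants that we know concern database alignment. Two discrete databases are treated in [6]. Wang and Hu [18] find the threshold for almost exact recovery with several views, using a decoder that tests a candidate tuple against every partition of the views. Our estimator shares that idea. Unknown Gaussian laws are considered in [17], including exact recovery under weak correlation. In those problems the hidden object is a collection of permutations, so every item has a partner in every view. Here the number, sizes and laws of the blocks are unknown and vary with the past, and the threshold is different.

Section 2 defines the model and the functional $\Gamma$. Section 3 presents the estimator, the lower bound and the main theorem. Section 4 applies the results to penalized likelihood, and Section 5 concludes. Four auxiliary lemmas are proved in the Appendix.

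## 2. Preliminaries

Let $B$ have $b\ge2$ elements and let $A=B^k$, with $k\geq 2$. Let $X_t$ be a Markov chain of order $M$ on $A$, with state space $\mathcal S=A^M$ and an arbitrary initial string $X_{1-M}^0$. The partition $\mathcal L$ of $\mathcal S$ groups the strings that have the same transition law.

We are given a partition $\mathcal Z$ of $\mathcal S$ that refines $\mathcal L$. Its $h$ members are called *cells*, and $P_z$ is the transition law from the cell $z$. The choice $\mathcal Z=\mathcal L$ is the setting of [8, Theorem 3.4]. The partition into single strings requires no knowledge of $\mathcal L$, as in [8, Theorem 3.6].

We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy and $V^U$ for the marginal of a law $V$ on the coordinates $U$. For a family $T$ of disjoint sets of coordinates, let
$$I_T(V)=\sum_{U\in T}H(V^U)-H(V^{\cup T})=D\Big(V^{\cup T}\Big\|\bigotimes_{U\in T}V^U\Big).$$
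If a law $W$ is a product over a partition $\pi$ of its coordinates, then
$$D(V\|W)=I_\pi(V)+\sum_{U\in\pi}D(V^U\|W^U)\ge I_\pi(V).\tag{2.1}$$
A partition is *nontrivial* if it has at least two members. A law $Q$ is *irreducible* if $I_\pi(Q)>0$ for every nontrivial $\pi$. A law that factorizes over two partitions also factorizes over their common refinement, which justifies the next definition.

**Definition 2.1** ([8]). $\mathcal D_z$ is the finest partition of $\{1,\dots,k\}$ over which $P_z$ factorizes. Its members are the *blocks* of $z$, and $(\mathcal D_z)_{z\in\mathcal Z}$ is the *structure of interaction*.

The law of each block is irreducible. Throughout the paper,
$$\Lambda=\ln(kh),\qquad w_r=\ln(k^rh)/\Lambda\in[1,r].$$

**Definition 2.2.** The *strength* of a law $Q$ on $B^u$, $u\ge2$, is
$$\Gamma(Q)=\min_{V,\pi}\ \max\Big\{D(V\|Q),\ \frac{I_\pi(V)}{w_{|\pi|}}\Big\},$$
where $V$ ranges over the laws on $B^u$ and $\pi$ over the nontrivial partitions of $\{1,\dots,u\}$.

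The first term is the cost for a true block to display the empirical law $V$. The second is the cost for $|\pi|$ independent pieces to display it, discounted for the number of ways to choose them. Balancing two such exponents is in the spirit of Hoeffding [10]. By compactness the minimum is attained, so $\Gamma(Q)>0$ exactly when $Q$ is irreducible. Taking $V=Q$ and splitting off one coordinate gives $\Gamma(Q)\le\ln b$.

**Definition 2.3.** A block $C$ of $z$ is *$(s,\gamma)$-connected* if the sets $U\subseteq C$ with $2\le|U|\le s$ and $\Gamma(P_z^U)\ge\gamma$ form a connected hypergraph on $C$. Singletons are always connected. For $2\le s\le q\le k$, the class $\mathcal C(q,s,\gamma)$ consists of the chains whose blocks all have at most $q$ elements and are $(s,\gamma)$-connected.

In particular, a block of size at most $s$ and strength at least $\gamma$ is $(s,\gamma)$-connected.

**Example 2.4.** Let $h=1$, so that $w_r=r$, and let $Q$ be uniform on the vectors of even weight in $\{0,1\}^s$. For $s=3$ this is, up to relabelling, the pairwise independent law of [8, Example 3.5]. We claim that
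$$\Gamma(Q)\ge\frac{\ln2}{s+1/(s-1)}.\tag{2.2}$$
Take $V$ with $\Delta=D(V\|Q)<\infty$, and $\pi=\{U_1,\dots,U_r\}$. Put $\Delta_i=|U_i|\ln2-H(V^{U_i})$. Then $I_\pi(V)=\ln2+\Delta-\sum_i\Delta_i$. All proper marginals of $Q$ are uniform, so (2.1) and data processing give $\sum_{i\ne l}\Delta_i\le\Delta$ for each $l$. Summing over $l$ yields $I_\pi(V)\ge\ln2-\Delta/(r-1)$. Hence
$$\ln2\le\Big(r+\frac1{r-1}\Big)\max\{\Delta,I_\pi(V)/r\},$$
and (2.2) follows because $r+1/(r-1)$ increases for $r\ge2$.

## 3. Estimation

We observe $X_{1-M}^n$. Let $N_n(z)$ be the number of times $1\le t\le n$ with $X_{t-M}^{t-1}\in z$.

We use the classical array representation of a chain [2]. Take independent variables $Y_{z,i}\sim P_z$, for $z\in\mathcal Z$ and $i\ge1$, and let the chain emit $Y_{z,i}$ at its $i$-th visit to $z$. Let $\hat P_{z,N}$ be the empirical law of $Y_{z,1},\dots,Y_{z,N}$. The empirical transition law from $z$ at time $n$ is then $\hat P_{z,N_n(z)}$.

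### 3.1. The Bayesian Information Criterion, a Review

In the cell $z$, with $N=N_n(z)$, the criterion of [8] is
$$\mathrm{BIC}_z(\mathcal D)=-N\sum_{C\in\mathcal D}H(\hat P^C_{z,N})-\frac{\ln n}2\sum_{C\in\mathcal D}(b^{|C|}-1).$$
We maximize it over all partitions $\mathcal D$ of the coordinates. Splitting a member $U$ of $\mathcal D$ according to a partition $\pi$ changes the criterion by
$$-NI_\pi(\hat P_{z,N})+\frac{\nu(\pi)}2\ln n,\qquad \nu(\pi)=b^{|U|}-1-\sum_{U'\in\pi}(b^{|U'|}-1).\tag{3.1}$$
The threshold in (3.1) counts parameters. The one defined next counts the sets of coordinates that could appear dependent by chance.

### 3.2. Consistent Estimation with a Finite Sample Guarantee

Fix $\delta\in(0,1)$ and an upper bound $q\geq 2$ for the block sizes. The choice $q=k$ is always valid. Put
$$\varphi_d(x)=x+5d\ln(3+x/d),$$
$$x(u,r,N)=\ln\frac{k^rh}\delta+u\ln(e^2q)+2\ln\log_2(4N),\qquad \tau(u,r,N)=\varphi_{b^u}\big(x(u,r,N)\big).$$
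Let $\rho_s(N)=\tau(s,s,N)-\ln(k^sh)$. Since $d\ln(3+x/d)$ increases in both $d$ and $x$,
$$\tau(u,r,N)\le w_r\Lambda+\rho_s(N)\qquad(1\le r\le u\le s).\tag{3.2}$$

**Definition 3.1.** Let $N=N_n(z)\ge1$. A set $U$ with $2\le|U|\le q$ is *linked* in $z$ if
$$NI_\pi(\hat P_{z,N})>\tau(|U|,|\pi|,N)\quad\text{for every nontrivial partition }\pi\text{ of }U.$$
The estimator $\hat{\mathcal D}_{n,z}$ is the partition of $\{1,\dots,k\}$ into the connected components of the hypergraph of linked sets. If $N_n(z)=0$, it consists of singletons.

Once all cells have been visited, put
$$e_z(C)=\sqrt{\tau(|C|,1,N_n(z))/(2N_n(z))}.$$
Join $z$ and $z'$ if they have the same estimated blocks and, on each such block $C$, their empirical laws are within total variation distance $e_z(C)+e_{z'}(C)$. Merging the cells in each connected component gives the partition $\hat{\mathcal L}_n$.

**Lemma 3.2.** *Suppose all blocks have at most $q$ elements, and let $r_z(U)$ be the number of blocks of $z$ that meet $U$. With probability at least $1-\delta$,*
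$$ND(\hat P^U_{z,N}\|P_z^U)\le\tau(|U|,r_z(U),N)\tag{3.3}$$
*for all $z$, all nonempty $U\subseteq\{1,\dots,k\}$ and all $N\ge1$. Almost surely, (3.3) holds for all $z$ and $U$ once $N$ is large enough.*

*Proof.* In a given cell, at most $k^r\binom{uq}{u}\le k^r(eq)^u$ sets of size $u$ meet exactly $r$ blocks. By Lemma 6.1, such a set violates (3.3) for some $N\in[2^j,2^{j+1})$ with probability at most
$$e^{-x(u,r,2^j)}=\frac{\delta}{k^rh\,(e^2q)^u(j+2)^2}.$$
The sum of these bounds over all cells, sets and $j\ge0$ is at most
$$\delta\sum_{u\ge1}ue^{-u}\sum_{j\ge0}(j+2)^{-2}<\delta.$$
The union bound gives the first claim and the Borel–Cantelli lemma gives the second. ∎

**Theorem 3.3.** *Let $b,k,M,\mathcal Z$ be arbitrary, and suppose all blocks have at most $q$ elements. With probability at least $1-\delta$, the following hold simultaneously for all $n$ and $z$.*

*(i) $\hat{\mathcal D}_{n,z}$ refines $\mathcal D_z$.*

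*(ii) Let $s\le q$ and $N=N_n(z)\geq 1$. Every $(s,\gamma)$-connected block of $z$ belongs to $\hat{\mathcal D}_{n,z}$ if*
$$N\gamma>\ln(kh)+\rho_s(N).\tag{3.4}$$

*(iii) Suppose all cells have been visited and all the $\hat{\mathcal D}_{n,z}$ are correct. Suppose also that any two cells with $P_z\ne P_{z'}$ and $\mathcal D_z=\mathcal D_{z'}$ have a block $C$ with $\|P_z^C-P_{z'}^C\|_{TV}>2e_z(C)+2e_{z'}(C)$. Then $\hat{\mathcal L}_n=\mathcal L$.*

*Proof.* We work on the event of Lemma 3.2, and use (3.3) only at $N=N_n(z)$.

(i) Let $U$ meet $r\ge2$ blocks, and let $\pi$ be the partition they induce on $U$. The law $P_z^U$ is a product over $\pi$. By (2.1) and (3.3), $NI_\pi(\hat P_{z,N})\le\tau(|U|,r,N)$, so $U$ is not linked.

(ii) Let $U$ lie in one block, with $2\le|U|\le s$ and $\Gamma(P_z^U)\ge\gamma$, and put $V=\hat P_{z,N}^U$. By (3.2) and (3.3),
$$ND(V\|P_z^U)\le\Lambda+\rho_s(N).$$
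If $U$ were not linked, some nontrivial $\pi$ would satisfy
$$NI_\pi(V)\le w_{|\pi|}\big(\Lambda+\rho_s(N)\big).$$
Together these give $N\Gamma(P_z^U)\le\Lambda+\rho_s(N)$, contrary to (3.4). So all such sets are linked, and the claim follows from (i).

(iii) By (3.3) and Pinsker's inequality, the empirical law of each block $C$ of $z$ is within $e_z(C)$ of $P_z^C$. The triangle inequality shows that two cells are joined exactly when $P_z=P_{z'}$. ∎

For a fixed model, the new estimator has the consistency properties stated for BIC in [8, Theorems 3.4 and 3.6]. Its thresholds are of order $\ln\ln n$ instead of $\ln n$.

**Corollary 3.4.** *Fix a chain and take $q=k$. Almost surely, $\hat{\mathcal D}_{n,z}=\mathcal D_z$ eventually, for every cell visited infinitely often. If all cells are visited infinitely often, then also $\hat{\mathcal L}_n=\mathcal L$ eventually.*

*Proof.* There are finitely many blocks and their laws are irreducible, so the chain belongs to $\mathcal C(k,k,\gamma)$ for some $\gamma>0$. We have $\rho_k(N)=O(\ln\ln N)$, and $e_z(C)\to0$ as $N_n(z)\to\infty$. Now repeat the preceding proof, using the second claim of Lemma 3.2. ∎

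The remainder in (3.4) is negligible under weak conditions.

**Lemma 3.5.** *Fix $b$, $s$ and $\varepsilon>0$. Let $\Lambda\to\infty$, $\delta=1/\Lambda$, $0<\gamma\le\ln b$ and*
$$\ln q+\ln\ln(e+1/\gamma)=o(\Lambda).\tag{3.5}$$
*Then, for large $\Lambda$, (3.4) holds for all $N\ge(1+\varepsilon)\Lambda/\gamma$.*

*Proof.* Write $N=vN_1$, where $N_1=(1+\varepsilon)\Lambda/\gamma\ge1$ and $v\ge1$. Let $y=x(s,s,N)-\ln(k^sh)$. Since
$$2\ln\log_2(4N)\le2\ln\log_2(4N_1)+v,$$
condition (3.5) gives $y\le o(\Lambda)+v$. Hence
$$\rho_s(N)\le y+5b^s\ln(3+s\Lambda+y)=o(v\Lambda)$$
uniformly in $v\geq1$. On the other hand, $N\gamma-\Lambda\ge\varepsilon v\Lambda$. ∎

### 3.3. A Lower Bound for Every Block Law

Let $Q$ be an irreducible law on $B^s$, with $s\ge2$ and $k\ge2s+1$. Let $V$ be another law on $B^s$, and let $\pi=\{U_1,\dots,U_r\}$ be a nontrivial partition. We hide copies of $Q$ among independent copies of the marginals $V^{U_j}$.

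**Definition 3.6.** Put $K=\lfloor(k-1)/(2s)\rfloor$. Among the first $k-1$ coordinates fix, for each $j\le r$, $2K$ ordered sets of size $|U_j|$, all of them disjoint. Call them the *slots of type $j$*. A *tuple* is a cell together with one slot of each type. A *configuration* $\sigma$ is a set of $\lceil hK/2\rceil$ tuples such that tuples in the same cell share no slot.

Under $\sigma$, the law $P_z$ is the product of the following factors:

- $Q$ on each tuple of $\sigma$ in the cell $z$;
- $V^{U_j}$ on each slot of type $j$ that is unused in $z$;
- the uniform law on each remaining coordinate other than $k$;
- a prescribed law on coordinate $k$, which may depend on $z$ but not on $\sigma$.

These chains, with a common initial string, form the family $\mathcal F(Q,V,\pi)$.

The blocks of size $s$ are exactly the tuples of $\sigma$, and they determine all other blocks. So in this family the only task is to locate the copies of $Q$.

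We give the estimator the whole *$N$-array* $(Y_{z,i})_{z\in\mathcal Z,\,i\le N}$, and we allow it to know the family.

**Remark 3.7.** The $N$-array determines the trajectory as long as no cell has been visited more than $N$ times. The following *clock partition* makes the counts deterministic. Let $0,1\in B$ and $M=h$. For $j<h$, let $z_j$ contain the strings whose most recent $1$ in coordinate $k$ is $j$ steps back, and let $z_h$ contain all other strings. Let coordinate $k$ emit $1$ from $z_h$ and $0$ from the other cells. The cells are then visited cyclically, so $X_{1-M}^n$ is a function of the $N$-array whenever $n\le hN$. For $h=1$ the observations are i.i.d.

**Proposition 3.8.** *Fix $b$, $s$ and $\varepsilon\in(0,1)$. There are constants $c_0,N_0$ with the following property. Suppose $N\ge N_0$ and*
$$ND(V\|Q)\le(1-\varepsilon)\ln(kh),\qquad NI_T(V)\le(1-\varepsilon)\ln(k^{|T|}h)\quad(\emptyset\ne T\subseteq\pi).\tag{3.6}$$
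*Then, for any $\mathcal Z$, every estimator based on the $N$-array finds $\sigma$ with probability at most $c_0(kh)^{-\varepsilon/2}$, on average over $\mathcal F(Q,V,\pi)$.*

*Proof.* The positive constants $c_i$ below depend only on $b,s,\varepsilon$. Write $V_T=V^{\cup T}$, $R_T=\bigotimes_{U\in T}V^U$ and $R=R_\pi$.

*Step 1: two sets of samples.* Apply Lemma 6.2 with $\eta=\varepsilon/2$ to the functions $\ln(V/Q)$ and $\ln(V_T/R_T)$. Since $(1+\varepsilon/2)(1-\varepsilon)\le1-\varepsilon/2$, we obtain a set $G\subseteq(\operatorname{supp}V)^N$ with $V^{\otimes N}(G)\ge c_1$, on which
$$\frac{V^{\otimes N}}{Q^{\otimes N}}\le c_2(kh)^{1-\varepsilon/2},\qquad \frac{V_T^{\otimes N}}{R_T^{\otimes N}}\le c_2(k^{|T|}h)^{1-\varepsilon/2}.\tag{3.7}$$
On $G$ the ratio $\ell=Q^{\otimes N}/R^{\otimes N}$ is positive and finite. Let $\ell_0$ be a median of $\ell$ under $V^{\otimes N}(\cdot\mid G)$, and put
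$$G_-=G\cap\{\ell\le\ell_0\},\qquad G_+=G\cap\{\ell\ge\ell_0\}.$$
Both sets have $V^{\otimes N}$-probability at least $c_1/2$.

*Step 2: true tuples with small ratio.* Fix $\sigma$. Let $W_-$ be the number of its tuples whose data lie in $G_-$. By (3.7), $Q^{\otimes N}(G_-)\ge c_3(kh)^{-1+\varepsilon/2}$. Since $K\ge k/(8s)$, the variable $W_-$ is a sum of independent indicators with mean at least $c_4(kh)^{\varepsilon/2}$.

*Step 3: false tuples with large ratio.* At most $\lceil hK/2\rceil/(K+1)\le h/2$ cells contain more than $K$ tuples of $\sigma$. Each of the other cells has at least $K$ unused slots of every type. In each such cell, form $\lfloor K^{\varepsilon/2}\rfloor$ disjoint groups, each with $m=\lfloor K^{1-\varepsilon/2}\rfloor$ unused slots of every type.

By (3.7), Lemma 6.3 applies to each group with $E=G_+$ and $\Theta=c_5h^{1-\varepsilon/2}\ge1$. So a group contains a tuple with data in $G_+$ with probability at least $c_6h^{-1+\varepsilon/2}$. Let $W_+$ be the number of groups where this happens. It is a sum of independent indicators with mean at least $c_7(kh)^{\varepsilon/2}$.

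*Step 4: exchange.* Put $J=\frac12\min(c_4,c_7)(kh)^{\varepsilon/2}$. By Chebyshev's inequality, both $W_-$ and $W_+$ are at least $J$, except with probability at most $4/J$. In that case, remove from $\sigma$ a tuple with data $y_-\in G_-$ and insert a tuple from one of the groups with data $y_+\in G_+$. The result is a configuration, and the likelihood is multiplied by $\ell(y_+)/\ell(y_-)\ge1$. Hence at least $J$ configurations have likelihood no smaller than that of $\sigma$.

Let $\mathcal E_\sigma$ be the set of arrays with this last property, and let $p_\sigma$ be the law of the array. If $y\in\mathcal E_\sigma$, then $p_\sigma(y)\le J^{-1}\sum_{\sigma'}p_{\sigma'}(y)$. For any estimator $\hat\sigma$, it follows that
$$\sum_\sigma p_\sigma(\{\hat\sigma=\sigma\}\cap\mathcal E_\sigma)\le\frac1J\sum_y\sum_{\sigma'}p_{\sigma'}(y)=\frac{|\mathcal F|}J.$$
The average success probability is therefore at most $5/J$. Randomized estimators are covered by conditioning on their randomness. ∎

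**Theorem 3.9.** *Fix $b$, $s\ge2$ and $\varepsilon\in(0,1)$. There is a constant $c_0$ such that the following holds for every $k\ge2s+1$, every $\mathcal Z$ and every irreducible law $Q$ on $B^s$. For a suitable pair $(V,\pi)$ and*
$$N=\big\lfloor(1-\varepsilon)\ln(kh)/\Gamma(Q)\big\rfloor,$$
*every estimator based on the $N$-array locates all blocks of size $s$ with probability at most $c_0(kh)^{-\varepsilon/2}$, on average over $\mathcal F(Q,V,\pi)$.*

*Proof.* Let $V$ attain the minimum in Definition 2.2. For this $V$, choose a nontrivial $\pi$ that minimizes $I_\pi(V)/w_{|\pi|}$. Call the minimum $g$, and put $r=|\pi|$. Both $D(V\|Q)$ and $g$ are at most $\Gamma(Q)$.

Let $T$ be a nonempty proper subfamily of $\pi$. Merging its members gives a nontrivial partition $\pi'$ with $r-|T|+1$ members, and $I_{\pi'}(V)=I_\pi(V)-I_T(V)$. By the choice of $\pi$,
$$I_T(V)\le g\,(w_r-w_{r-|T|+1})=g\,\frac{(|T|-1)\ln k}{\Lambda}\le g\,w_{|T|}.$$
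Also $I_\pi(V)=gw_r$. Thus (3.6) holds, and Proposition 3.8 applies if $N\ge N_0$. If $N<N_0$, then $kh$ is bounded because $\Gamma(Q)\le\ln b$, and it suffices to enlarge $c_0$. ∎

On the same family, Theorem 3.3 and Lemma 3.5 locate all copies of $Q$ after $(1+\varepsilon)\Lambda/\Gamma(Q)$ visits to each cell, provided (3.5) holds with $q=s$ and $\gamma=\Gamma(Q)$. In this sense $\Gamma$ gives the exact constant for each law separately.

### 3.4. The Critical Sample Size

Consider a sequence of classes of chains with $kh\to\infty$. We call $N^*$ its *critical count* if the following two statements hold for every $\varepsilon\in(0,1)$.

- **Sufficiency.** For every $\mathcal Z$ with $h$ cells, the estimator of Definition 3.1 with $\delta=1/\Lambda$ satisfies $\hat{\mathcal D}_{n,z}=\mathcal D_z$ at all $(n,z)$ with $N_n(z)\ge(1+\varepsilon)N^*$. This holds with probability tending to one, uniformly over the class.
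- **Necessity.** For the clock partition, the class contains a family of chains that visit the cells cyclically, on which every estimator of the structure of interaction using $n\le(1-\varepsilon)hN^*$ observations has worst-case success probability tending to zero.

**Theorem 3.10 (Main theorem).** *Fix $b$ and $s\ge2$, and let $kh\to\infty$ with $k\ge2s+1$.*

*(i) Suppose $s\le q\le k$, $0<\gamma\le\frac13\ln b$ and $\ln q+\ln\ln(e+1/\gamma)=o(\ln(kh))$. The critical count of $\mathcal C(q,s,\gamma)$ is*
$$N^*=\frac{\ln(kh)}\gamma .$$

*(ii) Fix $p\in(0,b^{-s})$, and let $\iota\to0$ with $\ln\ln(1/\iota)=o(\ln(kh))$. Consider the chains whose blocks have at most $q=s$ elements, and in which the law $Q$ of every block other than a singleton satisfies $\min_aQ(a)\ge p$ and $I_\pi(Q)\ge\iota$ for all nontrivial $\pi$. The critical count of this class is*
$$N^*=\frac{\big(\sqrt{\ln(kh)}+\sqrt{\ln(k^sh)}\big)^2}{\iota}.$$

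*Proof.* In both cases $N^*\to\infty$. By Remark 3.7, necessity follows from a lower bound for the $N$-array with $N=\lfloor(1-\varepsilon/2)N^*\rfloor$.

(i) Sufficiency follows from Theorem 3.3 and Lemma 3.5.

For necessity, let $Q_\theta$, $0<\theta\le1$, be the law of $(\xi,\xi)$, where $\xi$ is uniform on $B$ with probability $\theta$ and equals $0$ otherwise. These laws have the same support, so $\Gamma(Q_\theta)$ is continuous in $\theta$. It is at most the entropy of $\xi$, which tends to $0$ with $\theta$. Moreover,
$$\Gamma(Q_1)=\min_{0\le v\le\ln b}\max\{\ln b-v,\ v/w_2\}=\frac{\ln b}{1+w_2}\ge\frac{\ln b}3 .$$
Hence $\Gamma(Q_\theta)=\gamma$ for some $\theta$. Apply Theorem 3.9 to this law on $B^2$, with $\varepsilon/2$ in place of $\varepsilon$. The resulting chains have only singletons and copies of $Q_\theta$ as blocks, so they belong to $\mathcal C(q,s,\gamma)$.

(ii) Put $\gamma_0=\iota/(1+\sqrt{w_s})^2$, so that $N^*=\Lambda/\gamma_0$. For sufficiency it is enough, by (i), to prove that $\Gamma(Q)\ge(1-o(1))\gamma_0$ uniformly over the admissible laws $Q$. We may assume $\Gamma(Q)\le\iota$.

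Let $(V,\pi)$ attain $\Gamma(Q)$, and let $R=\bigotimes_{U\in\pi}V^U$. Then $D(V\|Q)\le\Gamma(Q)$ and $D(V\|R)\le w_s\Gamma(Q)$. By Pinsker's inequality, $V$ and $R$ are within $o(1)$ of $Q$. Since $Q\ge p$, Taylor's formula gives
$$D(W\|W')=\big(\tfrac12+o(1)\big)\sum_a\frac{(W(a)-W'(a))^2}{Q(a)}\qquad\text{for }W,W'\in\{Q,V,R\}.$$
By (2.1) and the triangle inequality for this weighted Euclidean norm,
$$\sqrt\iota\le\sqrt{D(Q\|R)}\le(1+o(1))\Big(\sqrt{D(V\|Q)}+\sqrt{D(V\|R)}\Big)\le(1+o(1))(1+\sqrt{w_s})\sqrt{\Gamma(Q)}.$$
This is the required bound.

For necessity, take $f:B\to\mathbb R$ with mean $0$ and variance $1$ under the uniform law. For small $\theta$, now put
$$Q_\theta(a)=b^{-s}\Big(1+\theta\prod_{i=1}^sf(a_i)\Big).$$
All proper marginals are uniform, so $I_\pi(Q_\theta)=D(Q_\theta\|Q_0)$ for every nontrivial $\pi$. Also $D(Q_\theta\|Q_{\theta'})\sim(\theta-\theta')^2/2$ as $\theta,\theta'\to0$.

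Choose $\theta>0$ with $D(Q_\theta\|Q_0)=\iota$, and put $\theta'=\theta\sqrt{w_s}/(1+\sqrt{w_s})$. Let $Q=Q_\theta$ and $V=Q_{\theta'}$, and let $\pi$ consist of singletons. Then
$$D(V\|Q)\sim\gamma_0,\qquad I_\pi(V)\sim w_s\gamma_0,\qquad I_T(V)=0\quad(T\subsetneq\pi).$$
So (3.6) eventually holds with $\varepsilon/4$ in place of $\varepsilon$. Since $p<b^{-s}$, the family $\mathcal F(Q,V,\pi)$ eventually lies in the class. Proposition 3.8 completes the proof. ∎

#### 3.4.1. Strategy

The procedure has three steps: compute the empirical marginals in each visited cell, mark the linked sets, and take connected components. It does not use $\gamma$, $\iota$ or the block laws. If only sets of size at most $s$ are tested, Theorem 3.3 remains valid for that $s$, with the same proof. For fixed $b$ and $s$, computing $\hat{\mathcal D}_{n,z}$ in all visited cells then takes $O(nk^s)$ operations, given the sequence of cells.

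## 4. Application to Penalized Likelihood

For $h=1$ and fixed $q,s,\gamma$, Theorem 3.10 allows $k$ to be as large as $e^{(1-\varepsilon)\gamma n}$. For BIC the corresponding limit is a power of $n$, which is $n^{1/4}$ for binary coordinates.

**Proposition 4.1.** *Let $\beta=(b-1)^2/4$, fix $\varepsilon\in(0,\beta)$, and let $n\to\infty$.*

*(i) Fix $h$, $s\geq2$ and $\iota,c>0$. Suppose that the blocks have at most $s$ elements, that their laws satisfy $I_\pi\ge\iota$ for all nontrivial $\pi$, and that $\operatorname{Prob}(\min_zN_n(z)\ge cn)\to1$. If $k\le n^{\beta-\varepsilon}$, then BIC selects the true structure with probability tending to one.*

*(ii) If the $X_t$ are i.i.d. uniform on $B^k$, $h=1$ and $k\ge n^{\beta+\varepsilon}$, then this probability tends to zero.*

*Proof.* (i) We work on the event of Lemma 3.2, with $q=s$ and $\delta=1/\ln n$, and assume that all counts are at least $cn$. Uniformly in $r\le u$ and $N\le n$,
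$$\tau(u,r,N)=r\ln k+O(b^u\ln\ln n).$$
Let a set $U$ of size $u$ meet $r\ge2$ blocks, and let $\pi=\{U_1,\dots,U_r\}$ be the induced partition. With $a_j=b^{|U_j|}-1$,
$$\nu(\pi)=\prod_j(1+a_j)-1-\sum_ja_j.$$
This is at least $\sum_{i<j}a_ia_j\ge2\beta r$, and also at least $a_1(b^{u-|U_1|}-1)\ge b^u/4$. By (2.1) and (3.3),
$$NI_\pi(\hat P_{z,N})\le\big(1-\varepsilon/\beta+o(1)\big)\frac{\nu(\pi)}2\ln n .$$
By (3.1), splitting any set along the true blocks therefore increases BIC strictly.

Next, (3.3) shows that the empirical laws of the true blocks converge uniformly to their true laws. Entropy is uniformly continuous, so for large $n$ every nontrivial partition $\pi$ of a true block satisfies $NI_\pi(\hat P_{z,N})\ge cn\iota/2>b^s\ln n$. Reassembling a true block from its pieces thus increases BIC strictly too. Every partition can be turned into $\mathcal D_z$ by these two operations.

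(ii) Apply Lemma 6.4 with $m=\lfloor n^{\beta+\varepsilon}/2\rfloor$. With probability tending to one, some pair of coordinates has empirical mutual information greater than $2\beta(\ln n)/n$. By (3.1), merging this pair increases BIC. ∎

One may try to repair BIC by adding a term that counts models, as in [4]. The next result shows that no penalty depending only on block sizes matches the estimator of Definition 3.1.

**Proposition 4.2.** *Let $b=2$, $h=1$, $s\ge3$ and $s+\frac1{s-1}<c<2s-2$. Let $n=\lfloor c\log_2k\rfloor$ and $k\to\infty$. Suppose the $X_t$ are i.i.d., with $\lfloor k/s^2\rfloor$ blocks of each size $2,\dots,s$ distributed as in Example 2.4, and with independent fair bits in the other coordinates.*

*(i) The estimator of Definition 3.1, with $q=s$ and $\delta=1/\ln k$, is correct with probability tending to one.*

*(ii) A maximizer of the log-likelihood minus any penalty depending only on $n$, $k$ and the multiset of block sizes is correct with probability tending to zero.*

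*Proof.* Part (i) follows from (2.2) and Theorem 3.10(i).

For (ii), note that there are at least $k/3$ singletons. Put $m=\lfloor k/(3s^2)\rfloor$. For each $j=1,\dots,s-1$, reserve $m$ blocks of size $j$ and $m$ further singletons, all distinct. Apply Lemma 6.4 to the first coordinates of these blocks and to these singletons.

Fix $\eta>0$. With probability tending to one, for each $j$ we can merge a block of size $j$ with a singleton and gain at least $(2-\eta)\ln k$ in log-likelihood. Make these $s-1$ merges, and also split one fixed original block of size $s$ into singletons. By the law of large numbers, the split costs $n(\ln2+o(1))=(c+o(1))\ln k$ in probability.

The multiset of block sizes has not changed, so neither has the penalty. If $\eta$ is small enough that $(s-1)(2-\eta)>c$, the likelihood has increased. ∎

The ratio between the two ends of the interval for $c$ tends to $2$ as $s$ grows.

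## 5. Conclusion

For a fixed alphabet and small blocks, under the conditions of Theorem 3.10, we have found the worst-case sample size for the structure of interaction to first order. It depends on both the number of coordinates and the number of cells. One estimator attains it and keeps the strong consistency that [8] established for BIC.

The theorem has three limits. It treats large blocks only when they have size $(kh)^{o(1)}$ and are connected through sets of bounded size. Its counts refer to the given cells, so a chain with very many coordinates is covered at a small sample size only if a coarse refinement of $\mathcal L$ is known. Finally, our condition for recovering $\mathcal L$ itself is sufficient, and we do not claim that it is optimal.

## 6. Appendix

Let $\hat P_N$ be the empirical law of the first $N$ terms of an i.i.d. sequence with law $P$ on $d\geq 2$ symbols. Agrawal [1, Theorem I.3] proved that
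$$\mathbb E\,e^{\lambda ND(\hat P_N\|P)}\le(1-\lambda)^{-(d-1)},\qquad0\le\lambda<1.\tag{6.1}$$
The first lemma combines this bound with the reverse submartingale method of [12].

**Lemma 6.1.** *For every integer $j\ge0$ and every $x\ge0$,*
$$\operatorname{Prob}\big(\exists N\in[2^j,2^{j+1}):ND(\hat P_N\|P)>\varphi_d(x)\big)\le e^{-x}.$$

*Proof.* Put $y=\varphi_d(x)>d$ and $D_N=D(\hat P_N\|P)$. Divide $[2^j,2^{j+1})$ into $\lceil y/d\rceil\le2y/d$ intervals of equal length. Consider one that contains an integer, and let $N'$ be its least integer. Every $N$ in it satisfies $N\le N'(1+d/y)$, so $ND_N>y$ implies $N'D_N>y-d$.

The sequence $\hat P_N$ is a reverse martingale. By convexity, $e^{\lambda N'D_N}$ is a reverse submartingale for $\lambda=1-d/y$. Doob's inequality and (6.1) give
$$\operatorname{Prob}\Big(\sup_{N\ge N'}N'D_N>y-d\Big)\le e^{-\lambda(y-d)}(y/d)^{d-1}\le e^{2d-y}(y/d)^{d-1}.$$
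The sum over the intervals is at most $e^{3d-y}(y/d)^d$. With $v=3+x/d$, we have $y/d=v-3+5\ln v\le v^2$. So the logarithm of the bound is at most $3d-x-3d\ln v\le-x$. ∎

The constants in the next lemma do not depend on the smallest probability of $V$. This is what makes Theorem 3.9 uniform in $Q$.

**Lemma 6.2.** *For every $d$ and $\eta\in(0,1)$ there are positive constants $c,c',N_0$ with the following property. For every law $V$ on $d$ symbols and every $N\ge N_0$, there is a set $G\subseteq(\operatorname{supp}V)^N$ with $V^{\otimes N}(G)\ge c$ such that, for all $y\in G$:*

*(a) the empirical law of $y$ differs from $V$ by at most $c'N^{-1/2}$ at each symbol;*

*(b) every $f:\operatorname{supp}V\to\mathbb R$ with $\mathbb E_Ve^{-f}\le1$ satisfies $\sum_if(y_i)\le(1+\eta)N\,\mathbb E_Vf+c'$.*

*Proof.* Let $\kappa=36d/\eta^2$, $N_0=4d^2\kappa^2$ and $\mu_a=NV(a)$. Call a symbol $a$ *rare* if $\mu_a<\kappa$. Let $G$ consist of the sequences whose counts $n_a$ satisfy $n_a=0$ for rare $a$, and $|n_a-\mu_a|\le3\sqrt{d\mu_a}$ for the other symbols. Property (a) is immediate.

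The rare symbols have total mass $\alpha\le d\kappa/N\le1/2$. None of them occurs with probability $(1-\alpha)^N\ge e^{-2d\kappa}$. Given this event, each remaining count is binomial, with variance at most $2\mu_a$ and mean within $2\alpha\mu_a\le\sqrt{\mu_a}$ of $\mu_a$. By Chebyshev's inequality, it deviates from its mean by more than $2\sqrt{d\mu_a}$ with probability at most $1/(2d)$. Hence $V^{\otimes N}(G)\ge e^{-2d\kappa}/2$.

For (b), let $\psi(v)=v+e^{-v}-1\ge0$. If $v\le0$, then $\psi(v)\ge v^2/2$. If $v\ge0$, then $v-\psi(v)=1-e^{-v}$ and $\psi(v)\ge(1-e^{-v})^2/2$. Thus, for all $v$,
$$-v\le\sqrt{2\psi(v)},\qquad|v|\le\psi(v)+\sqrt{2\psi(v)}.$$
Put $F=N\mathbb E_Vf$ and $\psi_a=\psi(f(a))$. The hypothesis on $f$ gives $\sum_a\mu_a\psi_a\le F$. Now
$$\sum_if(y_i)-F=\sum_{a\in\operatorname{supp}V}(n_a-\mu_a)f(a).$$
A rare symbol contributes at most $\mu_a\sqrt{2\psi_a}\le\sqrt{2\kappa F}$. Any other symbol contributes at most
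$$3\sqrt{d\mu_a}\big(\psi_a+\sqrt{2\psi_a}\big)\le\frac\eta2\mu_a\psi_a+3\sqrt{2dF}.$$
The sum is therefore at most $\eta F/2+c''\sqrt F\le\eta F+c'$, with constants depending only on $d$ and $\eta$. ∎

The third lemma is a version of the mutual covering lemma of information theory [7, Chapter 8], proved by the usual second moment method.

**Lemma 6.3.** *Let $V$ be a law and $\pi=\{U_1,\dots,U_r\}$ a partition of its coordinates. Write $V_T=V^{\cup T}$ and $R_T=\bigotimes_{U\in T}V^U$. Let $E\subseteq(\operatorname{supp}V)^N$ and $\Theta\ge1$. Suppose that, on $E$,*
$$V_T^{\otimes N}/R_T^{\otimes N}\le\Theta m^{|T|}\qquad(\emptyset\ne T\subseteq\pi).$$
*For each $j$, draw $m$ sequences with law $(V^{U_j})^{\otimes N}$, all draws being independent. With probability at least $V^{\otimes N}(E)^2/(2^r\Theta)$, some choice of one sequence of each type lies in $E$.*

*Proof.* Let $g=\mathbf 1_EV^{\otimes N}/R_\pi^{\otimes N}$, and let $W$ be the average of $g$ over the $m^r$ choices. Then $\mathbb EW=\mathbb Eg=V^{\otimes N}(E)\le1$.

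Let $y_T$ denote the sequences whose types lie in a nonempty $T\subseteq\pi$. The conditional expectation $\mathbb E[g\mid y_T]$ vanishes unless $y_T$ extends to an element of $E$. In that case it is at most $V_T^{\otimes N}(y_T)/R_T^{\otimes N}(y_T)\le\Theta m^{|T|}$. For two choices that agree exactly in the types $T$, with values $g$ and $g'$, we get
$$\mathbb E[gg']=\mathbb E\big[\mathbb E[g\mid y_T]^2\big]\le\Theta m^{|T|}.$$
This bound also holds for $T=\emptyset$. Such pairs form a fraction at most $m^{-|T|}$ of all pairs, so $\mathbb EW^2\le2^r\Theta$. Finally, $\operatorname{Prob}(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$. ∎

**Lemma 6.4.** *Fix $b$ and $\varepsilon\in(0,1)$, and let $m\to\infty$ with $2\ln m\le n\ln b$. Take two families of $m$ sequences, all independent and uniform on $B^n$. With probability tending to one, some pair with one member in each family has empirical mutual information at least $(2-3\varepsilon)(\ln m)/n$.*

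*Proof.* Write $I$ for mutual information. Let $V$ be the mixture of the uniform law on $B^2$ and the uniform law on its diagonal, with weight $\theta$ on the latter. Its marginals are uniform. Choose $\theta$ so that $nI(V)=2(1-\varepsilon)\ln m$. Since $I(V)\le(1-\varepsilon)\ln b$, this is possible and $\theta$ stays bounded away from $1$.

Let $G$ be given by Lemma 6.2 with $\eta=\varepsilon/2$ and $N=n$. On $G$, the density of $V^{\otimes n}$ with respect to the uniform law is $O(m^{2-\varepsilon})$. Form $\lfloor m^{\varepsilon/2}\rfloor$ disjoint groups, each with $\lfloor m^{1-\varepsilon/2}\rfloor$ sequences from each family. By Lemma 6.3, each group contains a pair in $G$ with probability bounded away from zero. The groups are independent, so with probability tending to one some pair lies in $G$.

The empirical law $\hat P$ of this pair is within $O(n^{-1/2})$ of $V$. On laws with probabilities bounded below, $I$ has bounded second derivatives, and its gradient along the simplex vanishes at the uniform law. Pinsker's inequality gives $\theta=O(\sqrt{I(V)})$. Therefore
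$$n|I(\hat P)-I(V)|=O(\theta\sqrt n+1)=O(\sqrt{\ln m}),$$
which proves the claim. ∎
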